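# The projection based scatter estimator without Fisher consistency: three rates and a random limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known limit theory of the maximal projection depth scatter estimator assumes that the scale is Fisher consistent and that a limiting optimization problem has a unique solution. In the plane we remove both assumptions, for every continuous positive scale whose empirical process converges at rate $\sqrt n$. In dimension $d\ge3$ we remove both for the MAD, on an open dense subset of a class of positive $C^2$ densities with polynomial decay. The Fisher consistent densities are nowhere dense in this class.

On that subset the estimator splits into three orthogonal components of exact orders $n^{-1/2}$, $n^{-1/3}$ and $1$, of which the last two may be absent. We find their joint limiting distribution. The component of order $1$ is present on an open set of densities that comes arbitrarily close to every normal density. There the estimator converges in distribution to a nondegenerate random matrix. Almost surely its limit points fill the whole set of population maximizers, however ties are broken.

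*AMS 2020 Subject Classification:* Primary 62G20; Secondary 62H12, 62G35.

*Key words and phrases:* Scatter depth; projection estimator; limiting distribution; cube root asymptotics; inconsistency; Chebyshev approximation.

## 1 Introduction

A scatter depth ranks positive definite matrices by how well they fit a distribution. The projection based depth compares $\sqrt{u^T\Sigma u}$ with a univariate scale of $u^TX$ in every direction $u$. Its maximizer $V_n$ is the estimator of Maronna, Stahel and Yohai [13], as generalized by Tyler [17]. The depth was proposed by Zuo [21] and studied by Zhou and Dang [20], who recommend the median absolute deviation (MAD) as the scale.

Theorems 3.1 and 3.2 of [20] concern the $\sqrt n$ consistency and the limiting distribution of $V_n$. Both assume Fisher consistency, meaning that the squared scale of $u^TX$ is a quadratic form in $u$. The second also assumes that an argmin is almost surely unique. Related results include the $\sqrt n$ asymptotics of Zhang [19] for other dispersion depths, and the rates of Chen, Gao and Ren [3] for contaminated elliptical models. Meitz and Shapiro [14] treat general minimax estimators with an identified parameter. We know of no limit theorem for $V_n$ without Fisher consistency.

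This paper supplies one. Let $p=d(d+1)/2$. For the MAD, a generic smooth density has finitely many worst fitted directions, say $m$, and they span a subspace of some dimension $r$. For $d\ge3$ we prove that these two integers decide the behavior of $V_n$:

- if $m=p+1$, then $V_n$ is $\sqrt n$ consistent and asymptotically normal;
- if $m\le p$ and $r=d$, then $V_n$ is consistent with exact rate $n^{-1/3}$;
- if $r<d$, then $V_n$ has a nondegenerate limiting distribution without any rescaling, and it diverges almost surely.

Each case occurs on an open set of densities, arbitrarily close to any normal density. In all three cases we prove that the limiting argmin is unique.

The population problem is that of finding a Banach–Mazur distance ellipsoid. Its optimality condition goes back to Ader [1]. The link between nonuniqueness and contact directions lying in a subspace is attributed to Maurey; see Grundbacher and Kobos [6]. The local empirical process argument follows Kim and Pollard [10], and Radchenko [16] gives a general theory of mixed rates.

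Section 2 describes the population maximizers and shows which configurations are generic. Section 3 contains the limit theory; the main result is Theorem 3.2. Section 4 records what remains open.

## 2 Projection based scatter depth and its maximizers

### 2.1 Definition

Let $d\ge2$, let $S$ be the unit sphere of $\mathbb R^d$, and let $\mathcal H$ be the space of symmetric $d\times d$ matrices with the trace inner product. Directions are identified with their negatives. The letters $c$ and $K$ denote positive constants that may change from line to line.

Let $\sigma$ be a translation invariant, scale equivariant scale, and let $F_u$ be the law of $u^TX$ when $X\sim F$. For positive definite $\Sigma$ put
$$O(\Sigma,F)=\sup_{u\in S}g\Big(\frac{\sigma(F_u)}{\sqrt{u^T\Sigma u}}\Big),\qquad D(\Sigma,F)=\frac1{1+O(\Sigma,F)}.$$
Let $\mathcal V(F)$ be the set of maximizers of $D(\cdot,F)$. Let $F_n$ be the empirical law of an i.i.d. sample from $F$, and let $V_n$ be any measurable selection from $\mathcal V(F_n)$. Throughout we assume:

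**(A)** $g\ge0$ is $C^1$ on $(0,\infty)$ and $g(0+)=g(\infty)=\infty$. For some $x_0$, $g'<0$ on $(0,x_0)$, $g'>0$ on $(x_0,\infty)$, and $g''(x_0)>0$.

The choice $g(x)=e^x/x$ of [20] satisfies (A). Write $s(u)=\sigma(F_u)^2$ and
$$e_A(u)=\frac{u^TAu}{s(u)}-1,\qquad t=\min_{A\in\mathcal H}\|e_A\|_\infty,\qquad \mathcal A=\{A:\|e_A\|_\infty=t\}.$$
Fisher consistency means $t=0$. The sample versions are $s_n$, $e_{n,A}$, $t_n$ and $\mathcal A_n$. With $\rho_n=s/s_n-1$ we have
$$e_{n,A}=e_A+(1+e_A)\rho_n. \tag{1}$$

**Lemma 2.1.** *There is a function $\gamma:[0,1)\to(0,\infty)$, depending only on $g$, such that $\mathcal V(F)=\gamma(t)\mathcal A$ whenever $s$ is continuous and positive on $S$. It is $C^1$ on $(0,1)$ and has right derivative $0$ at $0$.*

PROOF OF LEMMA 2.1. For $y\ge g(x_0)$ write the interval $\{x:g(x^{-1/2})\le y\}$ as $[\gamma(1-\tau),\gamma(1+\tau)]$. By (A), $\tau$ increases strictly and continuously from $0$ towards $1$. The resulting function $\gamma(\tau)$ has the stated smoothness, the derivative at $0$ vanishing because $g''(x_0)>0$.

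Now $O(\Sigma,F)\le y$ if and only if $\|e_{\Sigma/\gamma(\tau)}\|_\infty\le\tau$. Small positive multiples of the identity show that $t<1$, and $\|e_A\|_\infty<1$ forces $A$ to be positive definite. So the least attainable $y$ corresponds to $\tau=t$. □

### 2.2 Some properties

It helps to allow a general residual $e_A(u)=w(u)u^TAu-\phi(u)$ on $S$, where $w>0$ and $\phi$ are even and continuous. Our problem is the *pair* $(w,\phi)=(1/s,1)$.

A *circuit* consists of pairwise nonparallel vectors $u_1,\dots,u_m$ and signs $\epsilon_i$ such that, up to a factor, the only linear relation among the $u_iu_i^T$ is
$$\sum_{i=1}^m\lambda_i\epsilon_iu_iu_i^T=0,\qquad \lambda_i>0,\quad\sum_i\lambda_i=1. \tag{2}$$
Put $W=\operatorname{span}\{u_i\}$ and $r=\dim W$. By (2), the vectors of each sign span $W$. Hence $r\ge2$ and $2r\le m\le p+1$.

**Lemma 2.2.** *A matrix $A$ with $e_A\not\equiv0$ belongs to $\mathcal A$ if and only if some circuit of unit vectors satisfies $e_A(u_i)=\epsilon_i\|e_A\|_\infty$ for all $i$.*

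PROOF OF LEMMA 2.2. By (2), the average of $\epsilon_ie_A(u_i)$ with weights proportional to $\lambda_i/w(u_i)$ does not depend on $A$. This gives sufficiency.

If $A$ is optimal, then $0$ lies in the convex hull of the matrices $\operatorname{sign}(e_A(u))uu^T$ with $|e_A(u)|=\|e_A\|_\infty$. Otherwise a separating direction would decrease the norm. A representation of $0$ with minimal support is a circuit, since a second relation could be used to remove a point. □

For a circuit of unit vectors put $\omega(u)=\prod_i\{1-(u^Tu_i)^2\}$. We shall often use the following consequence of Taylor's formula. An even function $R\in C^2(S)$ that vanishes with its gradient at every $u_i$ satisfies
$$|R|\le K\|R\|_{C^2}\,\omega. \tag{3}$$

**Definition 2.1.** A $C^2$ pair is *regular of type $(r,m)$* if there are a matrix $A^*$, a number $t>0$ and a circuit with these values of $r$ and $m$ such that
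$$e_{A^*}(u_i)=\epsilon_it\quad\text{for all }i,\qquad |e_{A^*}|\le t-c\,\omega\quad\text{on }S. \tag{4}$$

Thus $|e_{A^*}|$ attains its maximum only at the $u_i$, with nondegenerate Hessians. By Lemma 2.2, $A^*\in\mathcal A$. Decompose $\mathcal H$ orthogonally into
$$\mathcal H_1=\operatorname{span}\{u_iu_i^T\},\qquad \mathcal H_3=\{B:BW=0\},\qquad \mathcal H_2=(\mathcal H_1\oplus\mathcal H_3)^\perp,$$
with projections $\Pi_1,\Pi_2,\Pi_3$. Then $\dim\mathcal H_1=m-1$ and $\dim\mathcal H_3=(d-r)(d-r+1)/2$.

**Lemma 2.3.** *For a regular pair:*

*(i) $\mathcal A=A^*+\mathcal K$, where $\mathcal K$ is a compact convex neighborhood of $0$ in $\mathcal H_3$;*

*(ii) if $r=d$ or $m=2r$, then all sufficiently $C^2$-close pairs are regular of the same type.*

PROOF OF LEMMA 2.3. (i) If $A\in\mathcal A$, averaging as above forces $e_A(u_i)=\epsilon_it$. So each $u_i$ is an extremum of $e_A$, and $u^T(A-A^*)u$ vanishes with its gradient at $u_i$. Hence $(A-A^*)u_i=0$. Conversely, (3) and (4) show that $A^*+B\in\mathcal A$ for all small $B\in\mathcal H_3$.

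(ii) By (i), $A^*$ is the only minimizer on $A^*+\mathcal H_3^\perp$. For a nearby pair, a minimizer $A'$ on this affine space is therefore close to $A^*$. The absolute value of its residual has exactly one local maximum $u_i'$ near each $u_i$. These maxima are nondegenerate, and no other point is a global maximum.

Optimality gives $\lambda_i'\ge0$, not all zero and positive only at global maxima, such that
$$M=\sum_i\lambda_i'\epsilon_iu_i'u_i'^T\in\mathcal H_3 .$$
Any $m-1$ of the $u_i'u_i'^T$ have linearly independent projections on $\mathcal H_3^\perp$, by continuity. So all $\lambda_i'$ are positive. It remains to show that $M=0$ and that the $u_i'$ span a space of dimension $r$. This is clear if $r=d$.

If $m=2r$, there are $r$ vectors of each sign. Let $X_\pm$ have as columns the vectors $\sqrt{\lambda_i'}\,u_i'$ of sign $\pm$. Let $P_\pm$ and $R_\pm$ be their blocks in $W$ and $W^\perp$. The matrices $P_\pm$ are invertible, and $M\in\mathcal H_3$ says that
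$$P_+P_+^T=P_-P_-^T,\qquad R_+P_+^T=R_-P_-^T.$$
Hence $U=P_-^{-1}P_+$ is orthogonal and $X_+=X_-U$. Both claims follow. □

### 2.3 Regular densities are generic

In this subsection $\sigma$ is the MAD about the median. Let $\mathcal F$ be the set of strictly positive $C^2$ probability densities with
$$\|f\|_*=\max_{|\kappa|\le2}\ \sup_x\,(1+|x|)^{d+3}|\partial^\kappa f(x)|<\infty,$$
with the topology of this norm. It is a $G_\delta$ subset of a Banach space, hence a Baire space. It contains the normal densities and the $t$ densities with at least three degrees of freedom.

Put $G_f(u,a)=\int_{u^Tx\le a}f$. Let $\mu(u)$ and $\sigma(u)$ be the median and MAD of $F_u$. For $j=-1,0,1$ put
$$a_j=\mu+j\sigma,\qquad f_j(u)=\partial_aG_f(u,a_j(u)),\qquad H_j(u)=\{x:u^Tx\le a_j(u)\},$$
$$b_{\pm1}=\frac{\pm2}{\sigma(f_1+f_{-1})},\qquad b_0=-\frac{2(f_1-f_{-1})}{\sigma f_0(f_1+f_{-1})}.$$

**Lemma 2.4.** *The map $f\mapsto s$ is continuous from $\mathcal F$ to $C^2(S)$, and it is $C^1$ along finite dimensional affine families. Its derivative $\dot s$ in a direction $\psi$ satisfies*
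$$\dot s(u)/s(u)=-\sum_jb_j(u)\,G_\psi(u,a_j(u)). \tag{5}$$
*As $\psi$ ranges over the functions in $C_c^\infty$ with integral zero, $\dot s$ ranges over a dense subspace of the even functions in $C^2(S)$.*

PROOF OF LEMMA 2.4. Rotate $u$ to a coordinate axis and differentiate under the integral. This shows that $G_f$ and $\partial_aG_f$ are $C^2$. Their $C^2$ norms on compact sets are at most $K\|f\|_*$, and $\partial_aG_f>0$. Apply the implicit function theorem to
$$G_f(u,a_0)=\tfrac12,\qquad G_f(u,a_1)-G_f(u,a_{-1})=\tfrac12. \tag{6}$$
This gives continuity and (5). The right side of (5) is $C^2$ in $u$ and in the parameters of the family, which gives the $C^1$ statement.

Call a function $G(u,a)$ *odd* if $G(-u,-a)=-G(u,a)$. If $\beta\in C^2(S)$ is even, then $G=\beta(u)(a-\mu(u))$ is odd and $\sum_jb_jG(u,a_j)=4\beta/(f_1+f_{-1})$. So it suffices to show that the $G_\psi$ are dense among the odd functions in $C^2(S\times[-T,T])$.

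Let $Y$ be smooth on $S$, and let $\chi$ be real with $\hat\chi\in C_c^\infty(\mathbb R\setminus\{0\})$. Put $G=Y(u)\chi(a)-Y(-u)\chi(-a)$. The formula $\hat\psi(yu)=iy\,\hat G(u,y)$, with the transform of $G$ taken in $a$, defines a function in $C_c^\infty(\mathbb R^d\setminus\{0\})$. So $\psi$ is a real Schwartz function of integral zero, and $G_\psi=G$ by the Fourier slice identity (see [8]).

Such $\chi$ are dense in $C^2[-T,T]$. Indeed, a compactly supported distribution annihilating them has an analytic Fourier transform that vanishes off $0$. Hence the functions $G$ span a dense subspace. Finally, approximate $\psi$ in $\|\cdot\|_*$ by compactly supported functions of integral zero. □

Call $f$ *regular* if its pair $(1/s,1)$ is regular.

**Theorem 2.1.** *(i) The Fisher consistent densities are nowhere dense in $\mathcal F$.*

*(ii) Each type with $r=d$ or $m=2r$ defines an open subset of $\mathcal F$, and the union of these subsets is dense.*

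*(iii) Every neighborhood of a Fisher consistent density contains regular densities of type $(d,p+1)$, and of type $(r,2r)$ for every $2\le r\le d$.*

PROOF OF THEOREM 2.1. Part (i) holds because the condition is closed and $\dot s$ need not be quadratic. Openness in (ii) follows from Lemmas 2.3 and 2.4. We prove density in two steps, and then (iii).

*Step 1: excluding $r<d$, $m>2r$.* Fix such $r,m$ and the signs. Suppose that a circuit of this kind satisfies Lemma 2.2 for a minimizer $A$. Absorb the weights into the vectors, and extend $s$ homogeneously. We obtain nonzero, pairwise nonparallel vectors $x_i$ with
$$\sum\epsilon_ix_ix_i^T=0,\qquad\sum|x_i|^2=1,\qquad\dim\operatorname{span}\{x_i\}=r.$$
Since they are extrema of $e_A$, they satisfy the $md$ equations
$$(1+\epsilon_it)\nabla s(x_i)=2Ax_i,\qquad i\le m. \tag{7}$$

These equations involve only $(x_i)$, the restriction of $A$ to $W$, and $t\in(0,1)$. The map $(x_i)\mapsto\sum\epsilon_ix_ix_i^T$ from $W^m$ to the symmetric matrices on $W$ is a submersion at spanning tuples. So the parameters form a manifold of dimension
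$$\Big[r(d-r)+mr-\tfrac{r(r+1)}2-1\Big]+\Big[\tfrac{r(r+1)}2+r(d-r)\Big]+1=md-(m-2r)(d-r)<md.$$

Let $\mathcal Q$ be a compact subset of this manifold. The set of $f$ for which (7) has a solution in $\mathcal Q$ is closed. Given $f$, Lemma 2.4 and compactness provide a finite family $f+\sum\theta_l\psi_l$ for which the derivative of (7) in $\theta$ is onto near $\{0\}\times\mathcal Q$. The solutions there form a $C^1$ manifold of dimension less than that of $\theta$. Its projection to $\theta$-space is Lebesgue null, so the closed set is nowhere dense.

By Baire's theorem and (i), a dense set of $f$ has $t>0$ and a circuit as in Lemma 2.2 with $r=d$ or $m=2r$.

*Step 2: obtaining (4).* Take such an $f$, a minimizer $A$ and such a circuit, and write $e=e_A$. The derivatives $\dot e=-(1+e)\dot s/s$ are dense among even $C^2$ functions. Choose $\psi_1,\dots,\psi_{md}$ for which the values and gradients of $\dot e$ at the $u_i$ form a basis of $\mathbb R^{md}$.

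Given $\delta>0$, choose $\psi_0$ with $\|\dot e+\omega e\|_{C^2}<\delta$ such that $\dot e$ vanishes with its gradient at the $u_i$. This is possible because $\omega e$ has this vanishing property, so an approximant needs only a small correction by the $\psi_l$.

The implicit function theorem gives densities $f+\theta\psi_0+\sum_{l\ge1}o(\theta)\psi_l$ along which the values and gradients of $e_A$ at the $u_i$ stay constant. Their residuals are $(1-\theta\omega)e+R_\theta$ with $\|R_\theta\|_{C^2}\le2\delta\theta$ for small $\theta>0$. By (3), these residuals are bounded in absolute value by $t-\theta(t-K\delta)\omega$. For small $\delta$ this is (4), which proves (ii).

*Step 3: proof of (iii).* Any $p+1$ generic vectors form a circuit of type $(d,p+1)$ for suitable signs. For type $(r,2r)$, take the standard basis of $\mathbb R^r$ with sign $+$, and the columns of an orthogonal matrix $U$ without zero entries with sign $-$. A relation $\operatorname{diag}(a)=U\operatorname{diag}(b)U^T$ gives $a_iU_{ij}=U_{ij}b_j$, so it is unique up to a factor.

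Let $s_0(u)=u^TA_0u$ belong to a Fisher consistent $f$, and let $s_\theta$ belong to $f+\theta\psi$. For $A=A_0+\theta\Delta$,
$$\theta^{-1}e_A(u)=\frac{u^T\Delta u}{s_\theta(u)}-\frac{1-s_0(u)/s_\theta(u)}\theta . \tag{8}$$
This is the residual at $\Delta$ of a pair that tends to $(1/s_0,\dot s/s_0)$ in $C^2$ as $\theta\downarrow0$.

For the chosen circuit let $\chi$ be smooth and even, with $|\chi|\le1$ and $\chi=-\epsilon_i$ near $u_i$. The pair $(1/s_0,\chi(1-\omega))$ is regular of the required type. Choose $\psi$ with $\dot s/s_0$ close to $\chi(1-\omega)$, and apply Lemma 2.3(ii). □

### 2.4 An example for illustration

Let $\varphi_d$ be the standard normal density, and put
$$f_\theta(x)=\varphi_d(x)+\theta\,Y(x)e^{-|x|^2},\qquad Y(x)=x_1^4-6x_1^2x_2^2+x_2^4 .$$
Since $Y$ is harmonic, the perturbation equals $2^{-4}Y(\partial)e^{-|x|^2}$. So $G_\psi(u,a)$ is a nonzero multiple of $Y(u)(2a^3-3a)e^{-a^2}$. The normal MAD is not $\sqrt{3/2}$, so by (5), $\dot s/s$ is a nonzero multiple of $Y$ on $S$.

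On $S$, $|Y|$ has nondegenerate global maxima at four directions in the $(x_1,x_2)$-plane, spaced by $\pi/4$, and the signs of $Y$ alternate. By (8) and Lemma 2.3(ii), $f_\theta$ is regular of type $(2,4)$ for all small $\theta>0$. Hence $\mathcal V(F)$ has dimension $(d-1)(d-2)/2$.

## 3 The maximal depth estimator

### 3.1 Large sample behavior in the plane and under Fisher consistency

Here $\sigma$ is any scale satisfying:

**(C1)** $s$ is continuous and positive on $S$, and so is $s_n$ with probability tending to one.

**(C2)** $\sqrt n\rho_n\xrightarrow{d}\rho$ in $C(S)$.

The next result uses the classical Haar uniqueness argument; see [11].

**Theorem 3.1.** *Assume (C1) and (C2), and that $d=2$ or $t=0$. Then $\mathcal A=\{A\}$ is a single point, and with $V=\gamma(t)A$ we have $V_n-V=O_p(n^{-1/2})$. Put*
$$J(\Delta)=\max_{\epsilon=\pm1}\ \max_{u:\,e_A(u)=\epsilon t}\epsilon\Big\{\frac{u^T\Delta u}{s(u)}+(1+\epsilon t)\rho(u)\Big\}.$$
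*If $J$ almost surely has a unique minimizer $\hat\Delta$, then*
$$\sqrt n(V_n-V)\xrightarrow{d}\gamma(t)\hat\Delta+\gamma'(t)J(\hat\Delta)A .$$
*For $d=2$ the minimizer is always unique.*

PROOF OF THEOREM 3.1. Fix $A\in\mathcal A$, and let $J_0$ be $J$ with $\rho=0$. We claim that $J_0(\Delta)\ge c\|\Delta\|$. This is clear if $t=0$. If $d=2$ and $t>0$, then $J_0(\Delta)\le0$ and (2) force $u_i^T\Delta u_i=0$ on a circuit. A circuit has at least four directions, so $\Delta=0$. Compactness proves the claim.

Hence $\|e_{A+\Delta}\|_\infty\ge t+c\|\Delta\|$. With (1), this gives uniqueness of $A$ and the rate. By (1) and the directional differentiability of the maximum, $\sqrt n(\|e_{n,A+\Delta/\sqrt n}\|_\infty-t)$ converges in distribution to $J(\Delta)$, locally uniformly in $\Delta$. The argmin theorem and Lemma 2.1 give the limit.

Let $d=2$. At a minimizer of $J$, zero is a convex combination of the matrices $\epsilon uu^T/s(u)$ over the pairs $(\epsilon,u)$ attaining the maximum. If some $u$ occurs with both signs, then $t=0$ and $\min J=0$, which determines $u^T\Delta u$ for all $u$. Otherwise at least four directions have positive weight. All minimizers agree at these directions, and so they coincide. □

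**Remark 3.1.** For $t=0$ this corrects the limit in Theorem 3.2 of [20]. The criterion displayed there omits a cross term and is minimized at $\Delta=0$.

### 3.2 The local MAD process

From now on $d\ge3$, $\sigma$ is the MAD, and $f\in\mathcal F$ is regular. Extend all functions of $u$ homogeneously. Rescale the circuit so that $s(u_i)=1$, and take the corresponding weights in (2). Put $\eta=n^{-1/3}$ and $k=d-1$. Define
$$\xi_{n,i}=\sqrt n\rho_n(u_i),\qquad Z_{n,i}(h)=\epsilon_i(1+\epsilon_it)\,\frac{\rho_n(u_i+\eta h)-\rho_n(u_i)}{\eta^2},\quad h\in u_i^\perp .$$
Let $\mathbb E_i$ be the separable Banach space of continuous $z$ on $u_i^\perp$ with $z(0)=0$ and $z(h)=o(|h|^2)$ at infinity, normed by $\sup|z(h)|/(1+|h|^2)$.

**Lemma 3.1.** *The vector $(\sqrt n\rho_n,Z_{n,1},\dots,Z_{n,m})$ converges in distribution in $C(S)\times\prod\mathbb E_i$ to a vector $(\rho,Z_1,\dots,Z_m)$ of independent centered Gaussian processes. The vector $\xi=(\rho(u_i))_i$ is nondegenerate, and*
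$$\operatorname{Var}\{Z_i(h)-Z_i(h')\}=\int_{u_i^\perp}|y^T(h-h')|\,\pi_i(y)\,dy, \tag{9}$$
$$\pi_i(y)=\frac{(1+\epsilon_it)^2}{|u_i|}\sum_jb_j(u_i)^2f(\nabla a_j(u_i)+y).$$

PROOF OF LEMMA 3.1. Almost surely no hyperplane contains more than $d$ observations. So the sample median and MAD solve the empirical version of (6) up to $O(1/n)$. Halfspaces form a Donsker class, so both estimates have error $O_p(n^{-1/2})$, uniformly on $S$.

We use Theorem II.37 of [15]. Over a Vapnik–Chervonenkis (VC) class of sets of probability at most $\delta_n$, it gives $\sup|F_n-F|=o(\delta_n\beta_n)$ almost surely, if $\beta_n$ is nonincreasing and $n\delta_n\beta_n^2/\log n\to\infty$. Apply it to slabs, with $\delta_n=n^{-1/2}\log n$ and $\beta_n=n^{-1/5}$. Taylor expansion of (6) then yields, uniformly in $u$,
$$\rho_n(u)=\sum_jb_j(u)(F_n-F)(H_j(u))+o_p(\eta^2). \tag{10}$$
This gives the convergence of $\sqrt n\rho_n$. The vector $\xi$ is nondegenerate because $f>0$, $b_{\pm1}\ne0$, and the boundaries of the $H_j(u_i)$ are distinct hyperplanes.

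In $Z_{n,i}$ we may replace $b_j(u_i+\eta h)$ by $b_j(u_i)$, at a cost of $O_p(n^{-1/6})|h|$. Write $x=\nabla a_j(u_i)+y+au_i/|u_i|^2$ with $y\perp u_i$. By Euler's identity,
$$H_j(u_i+h)=\{a\le-y^Th+O(|h|^2)\}.$$
For $|h|\le R\le1$, its symmetric difference with $H_j(u_i)$ therefore lies in $\{|a|\le R(|y|+K)\}$. This set has probability $O(R)$.

By dominated convergence, the symmetric difference of $H_j(u_i+\eta h)$ and $H_j(u_i+\eta h')$ has probability
$$\eta|u_i|^{-1}\int|y^T(h-h')|f(\nabla a_j(u_i)+y)\,dy+o(\eta),$$
locally uniformly in $h,h'$. Two such sets belonging to different hyperplanes intersect with probability $o(\eta)$. The covariance of a normalized local increment with $\sqrt n(F_n-F)(H)$, for a fixed halfspace $H$, is $O(\eta^{1/2})$.

The normalized increments are $\sqrt n(F_n-F)$ applied to $\eta^{-1/2}$ times differences of halfspace indicators. On bounded sets of $h$ these classes have uniformly bounded VC entropy. Their envelopes have bounded second moments and are $o(\sqrt n)$, and their squared $L^2$ increments are $O(|h-h'|)$. The central limit theorem for classes changing with $n$ [18, Theorem 2.11.22] now gives joint, locally uniform convergence to the stated limit.

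For VC-type classes, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of the envelope [18, Theorem 2.14.1]. So the normalized increments over $|h|\le R\le1/\eta$ have expected supremum $O(\sqrt R)$. Sum Markov's inequality over dyadic shells. The probability that they exceed $\delta|h|^2$ for some $R\le|h|\le1/\eta$ is then $O(\delta^{-1}R^{-3/2})$. For $|h|>1/\eta$ use $\|\rho_n\|_\infty=O_p(n^{-1/2})$. This gives convergence in $\mathbb E_i$. □

### 3.3 The limit problem

Let $Q_i=-\epsilon_i\nabla^2e_{A^*}(u_i)$, restricted to $u_i^\perp$. It is positive definite by (4). For $x=(C,B)\in\mathcal H_2\times\mathcal K$ define
$$P_i(h;x)=-\tfrac12h^TQ_ih+\epsilon_i(2u_i^TCh+h^TBh),$$
$$\ell_i(x)=\sup_{h\perp u_i}\{Z_i(h)+P_i(h;x)\},\qquad L(x)=\sum_i\lambda_i\ell_i(x).$$
Then $\ell_i\ge0$, $L$ is convex and lower semicontinuous, and $L(0)<\infty$. For all $(C,B)\in\mathcal H_2\times\mathcal H_3$,
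$$\sum_i\lambda_i\max_{h\perp u_i,\ |h|\le1}\epsilon_i(2u_i^TCh+h^TBh)\ge c\|(C,B)\|. \tag{11}$$
Indeed, each maximum is nonnegative and $Cu_i\perp u_i$. If all the maxima vanish, then $Cu_i=0$ and $\epsilon_iB\le0$ on $W^\perp$ for every $i$. This forces $C=B=0$, and (11) follows by homogeneity. In particular $L$ attains its minimum.

To prove uniqueness we reduce $L$ locally to a finite program with data in general position. Call $h$ a *$K$-peak* of $z$ if
$$z(h')-z(h)\le K|h'-h|\qquad\text{whenever }|h'-h|\le1/K.$$
Call $h$ a *peak* if this holds for some integer $K\ge1$. Adding a locally Lipschitz function does not change the set of peaks. Part (iii) below is an analogue of the discreteness of the maximizers of Brownian motion with parabolic drift, due to Groeneboom [5]. Its proof uses the standard Cameron–Martin argument [2].

**Lemma 3.2.** *(i) The law of $Z_i$ has full support in $\mathbb E_i$.*

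*(ii) Almost surely $\sup_{T>0}\min_{|h|=T}Z_i(h)=\infty$.*

*(iii) Almost surely $Z_i$ has finitely many $K$-peaks in each bounded set, for every $K$.*

*(iv) Fix indices $i(1),\dots,i(J)$ and a Borel Lebesgue null set $\mathcal N\subset\prod_l(u_{i(l)}^\perp\times\mathbb R)$. Almost surely there are no peaks $h_l$ of $Z_{i(l)}$, distinct within each field, with $(h_l,Z_{i(l)}(h_l))_l\in\mathcal N$.*

PROOF OF LEMMA 3.2. Drop the index $i$. Inserting $|a|=c\int(1-\cos ya)y^{-2}dy$ in (9) gives the representation
$$Z(h)=\int_{\mathbb R^k}(e^{i\zeta^Th}-1)\alpha(\zeta)\,\mathcal W(d\zeta),\qquad \alpha(\zeta)^2=c|\zeta|^{-k-1}\int_{\mathbb R}|y|^k\pi(y\zeta/|\zeta|)\,dy,$$
where $\mathcal W$ is Hermitian white noise. Since $f\in\mathcal F$, the function $\alpha$ is even, positive and $C^2$ off the origin. It is homogeneous of degree $-(k+1)/2$.

Let $\phi(h)=\int e^{i\zeta^Th}\tilde\phi(\zeta)d\zeta$ be real, with $\tilde\phi/\alpha\in L^2$. Shifting the noise by $\tilde\phi/\alpha$ adds $\phi-\phi(0)$ to $Z$. The new law of the noise is equivalent to the old one, with density at most $e^{I(\phi)}$, where $I(\phi)=\int\overline{\tilde\phi}\,\alpha^{-1}d\mathcal W$.

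(i) The admissible shifts include all $C_c^\infty$ functions vanishing at $0$, and these are dense in $\mathbb E$.

(ii) The map $z\mapsto2^{-1/2}z(2\,\cdot)$ preserves the law of $Z$. By (9) and the triangle inequality, $|\operatorname{Cov}(Z(h),Z(h'))|\le\operatorname{Var}Z(h)$. So the covariances between $Z$ and its iterates tend to zero, and the map is mixing. By (i), $\min_{|h|=1}Z>1$ has positive probability. Hence $\min_{|h|=2^j}Z>2^{j/2}$ for infinitely many $j$, almost surely.

(iii) Put $\phi_v(h)=9Ke^{-|h-v|}$. Its transform has modulus $c(1+|\zeta|^2)^{-(k+1)/2}$. So $\phi_v$ is admissible, and $v\mapsto I(\phi_v)$ is a stationary Gaussian field with spectral density $O((1+|\zeta|)^{-k-1})$. This field is continuous, and its supremum over a bounded set has all exponential moments.

Cover a fixed cube by a cubic grid whose cells have circumradius $\delta\le1/(8K)$. For a cell center $v$, let $E_v$ be the set of $z$ all of whose maximizers over the closed ball $B(v,1/(2K))$ lie within $2\delta$ of $v$.

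Suppose the cell contains a $K$-peak $h$ of $Z$. For $h'$ in that ball with $y=|h'-v|>2\delta$,
$$Z(h')-Z(h)\le\tfrac32Ky,\qquad \phi_v(h')-\phi_v(h)\le-\tfrac9{2e}Ky<-\tfrac32Ky.$$
Hence $Z+\phi_v\in E_v$.

If $z\in E_v\cap E_{v'}$ and $|v-v'|\le1/(4K)$, then $z$ has the same maximizers over both balls, so $|v-v'|\le4\delta$. Thus $\sum_v1_{E_v}\le K'$, with $K'$ independent of $\delta$. The expected number of cells containing a $K$-peak is therefore at most
$$\sum_vE\big[1_{E_v}(Z)e^{I(\phi_v)}\big]\le K'E\sup_ve^{I(\phi_v)},$$
which is bounded as $\delta\downarrow0$. Fatou's lemma proves (iii).

(iv) Fix $\delta>0$. Let $\beta$ be an even real Schwartz function of integral one whose Fourier transform is supported in $B(0,\delta/2)$. Since $k\ge2$, $\alpha$ is locally integrable, and $\tilde\alpha=\alpha*\beta$ is bounded. Taylor's formula, whose linear term cancels by evenness, gives $\tilde\alpha-\alpha=O(|\zeta|^{-(k+5)/2})$ at infinity.

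The field $Y(h)=\int e^{i\zeta^Th}\tilde\alpha\,d\mathcal W$ is stationary, and its covariance vanishes at distances greater than $\delta$. The gradient of $Z-Y$ has spectral density $|\zeta|^2(\alpha-\tilde\alpha)^2$, which is integrable with a finite second moment. So $Z-Y$ has $C^1$ paths. Hence $Z$ and $Y$ have the same set of peaks, and it is countable by (iii).

It suffices to treat $h_l\in U_l$ for fixed rational open balls $U_l$ whose closures are disjoint within each field. Take $\delta$ smaller than their separation. The peak sets in the $U_l$ are then independent. Their product has the law of the restriction to $\prod U_l$ of a countable random set whose law is invariant under all translations of $\mathbb R^{kJ}$. Almost every translate of a countable set misses a given null set. By Fubini's theorem, almost surely no tuple $(h_l)$ lies in a given null set.

In particular $0$ is not a peak, so we may assume $0\notin\overline{U_l}$. Moreover, at every tuple $(h_l)$ of peaks the section of $\mathcal N$ is null in $\mathbb R^J$.

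Now add $\theta_l\chi_l$ to $Z_{i(l)}$ for each $l$. Here $\chi_l\in C_c^\infty$ equals $1$ on $U_l$ and vanishes at $0$ and on the other balls of that field. The peaks stay fixed and their values move by $\theta$. For almost every $\theta$, all the countably many tuples avoid $\mathcal N$. By Fubini's theorem this has probability one for some fixed $\theta$. By equivalence of laws it has probability one for $\theta=0$. □

**Lemma 3.3.** *Almost surely $L$ has a unique minimizer $(\hat C,\hat B)$ on $\mathcal H_2\times\mathcal K$. Its law has support $\mathcal H_2\times\mathcal K$.*

PROOF OF LEMMA 3.3. *Step 1: a finite problem.* Fix positive integers $J_1,\dots,J_m$ and $R$. For data $h_{il}\in u_i^\perp$ and $z_{il}\in\mathbb R$, put
$$\Lambda(x)=\sum_i\lambda_i\max_{l\le J_i}\{z_{il}+P_i(h_{il};x)\},\qquad M(h,z)=\min_{\|C\|\le R,\ B\in\mathcal K}\Lambda(x).$$
We claim that, outside a null set of data, there are no two distinct minimizers with $\|C\|<R$.

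The function $M$ is locally Lipschitz, so by Rademacher's theorem we may assume that it is differentiable at the data. The minimax theorem gives probability vectors $(\nu_{il})_l$ such that the affine function
$$x\mapsto\sum_{i,l}\lambda_i\nu_{il}\{z_{il}+P_i(h_{il};x)\} \tag{12}$$
has minimum $M$, attained at every minimizer of $\Lambda$. The vector $(\lambda_i\nu_{il})$ is a subgradient of $M$ in $z$. Hence $\partial M/\partial z_{il}=\lambda_i\nu_{il}$.

Let $x$ be a minimizer. Move $h_{il}$ in any direction, and adjust $z_{il}$ so that $z_{il}+P_i(h_{il};x)$ stays constant. Along this curve $M$ never exceeds its initial value, so its derivative is zero. Therefore
$$\nabla_{h_{il}}M=\lambda_i\nu_{il}\nabla_hP_i(h_{il};x).$$
The left side does not depend on $x$. So the difference $(C',B')$ of two minimizers satisfies
$$C'u_i+B'h_{il}=0\qquad\text{whenever }\nu_{il}>0. \tag{13}$$

Suppose $B'\ne0$. By (13), some nonzero $w\in W^\perp$ is orthogonal to all differences $h_{il}-h_{il'}$ with $\nu_{il},\nu_{il'}>0$. Take any such $w$, and choose $l(i)$ with $\nu_{i,l(i)}>0$. For $v\in W$, the matrix $vw^T+wv^T$ belongs to $\mathcal H_2$. Since $\|C\|<R$, the derivative of (12) in this direction vanishes. Thus
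$$\sum_i\lambda_i\epsilon_i\,(w^Th_{i,l(i)})\,u_i=0. \tag{14}$$

Fix the supports of the $\nu_i$ and the differences $h_{il}-h_{i,l(i)}$, and choose $w$ in terms of these alone. Then (14) is a nontrivial linear constraint on $(h_{i,l(i)})_i$. So it holds only on a null set of data. Outside finitely many such sets we have $B'=0$. Then (13) gives $C'u_i=0$ for all $i$, and hence $C'=0$. This proves the claim.

*Step 2: uniqueness.* Let $x=(C,B)$ minimize $L$. Since $B\in\mathcal K$, the form $Q_i-2\epsilon_iB$ is positive semidefinite on $u_i^\perp$. If it had a unit null vector $v$, then $P_i(Tv;x)+P_i(-Tv;x)=0$ for all $T$. Lemma 3.2(ii) would give $\ell_i(x)=\infty$. So each of these forms is positive definite.

Consequently, for all parameters near $x$, the suprema defining the $\ell_i$ are attained in a fixed ball, at $K$-peaks with a fixed $K$. By Lemma 3.2(iii), $L$ agrees near $x$ with a function $\Lambda$ whose data are finitely many peaks and their values.

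If $L$ had a second minimizer, a short segment starting at $x$ would minimize $\Lambda$ locally, and hence globally by convexity. Step 1 and Lemma 3.2(iv), applied to the countably many choices of $(J_i)$ and $R$, show that this has probability zero.

*Step 3: support.* Let $x^0=(C^0,B^0)$ with $B^0$ interior to $\mathcal K$ in $\mathcal H_3$. The quadratic part of $P_i(\cdot;x^0)$ is then negative definite. Take a continuous, compactly supported $\chi_i$ with values in $[0,1]$ that equals $1$ on the unit ball and wherever $P_i(\cdot;x^0)\ge0$. Put $z_i=-\chi_iP_i(\cdot;x^0)$.

If $\|Z_i-z_i\|_{\mathbb E_i}\le\delta$ for all $i$, with $\delta$ small, then $L(x^0)\le K\delta$. Also $L(x)\ge c\|x-x^0\|-2\delta$ by (11). So the minimizer is within $K\delta$ of $x^0$. This event has positive probability by Lemma 3.2(i) and independence. Such points $x^0$ are dense in $\mathcal H_2\times\mathcal K$. □

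### 3.4 Large sample behavior at regular densities

Put $V^*=\gamma(t)A^*$ and $\tau=\sum_i\lambda_i\epsilon_i(1+\epsilon_it)\xi_i$. By (2), the map $N\mapsto(\epsilon_iu_i^TNu_i)_i$ is a bijection from $\mathcal H_1$ onto $\{v:\sum\lambda_iv_i=0\}$. So there is a unique $\hat N\in\mathcal H_1$ with
$$u_i^T\hat Nu_i=\epsilon_i\tau-(1+\epsilon_it)\xi_i\qquad\text{for all }i.$$
Define $\Gamma=\gamma(t)\hat N+\gamma'(t)\tau\,\Pi_1A^*$.

**Theorem 3.2.** *Assume (A). Let $d\ge3$, let $\sigma$ be the MAD, and let $f\in\mathcal F$ be regular. For every measurable selection $V_n\in\mathcal V(F_n)$:*

*(i) we have*
$$\Big(n^{1/2}\,\Pi_1(V_n-V^*),\ \ n^{1/3}\,\Pi_2(V_n-V^*),\ \ \Pi_3(V_n-V^*)\Big)\xrightarrow{d}\big(\Gamma,\ \gamma(t)\hat C,\ \gamma(t)\hat B\big);$$

*(ii) $\Gamma$ is a nondegenerate centered Gaussian element of $\mathcal H_1$, independent of $(\hat C,\hat B)$, and the law of $(\hat C,\hat B)$ has support $\mathcal H_2\times\mathcal K$;*

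*(iii) almost surely, the set of limit points of $(V_n)$ equals $\mathcal V(F)$.*

PROOF OF THEOREM 3.2. By Skorokhod's representation, assume for (i) that the convergence in Lemma 3.1 holds almost surely. Fix a realization at which $L$ has a unique minimizer $\hat x$. Put
$$T_{n,i}(N)=\epsilon_i\{u_i^TNu_i+(1+\epsilon_it)\xi_{n,i}\},\qquad\tau_n=\sum_i\lambda_iT_{n,i}(N).$$
By (2), $\tau_n$ does not depend on $N$, and $\tau_n\to\tau$.

Consider $A=A^*+n^{-1/2}N+\eta C+B$, where $(N,C,B)\in\mathcal H_1\times\mathcal H_2\times\mathcal H_3$ and $N,B$ are bounded. Write $x=(C,B)$. We have $Bu_i=0$, $u_i^TCu_i=0$, $\|\rho_n\|_\infty=O(n^{-1/2})$ and $n^{-1/2}\eta=o(\eta^2)$. So (1) and Taylor's formula give, uniformly for bounded $h\perp u_i$,
$$\epsilon_ie_{n,A}(u_i+\eta h)=t+n^{-1/2}T_{n,i}(N)+\eta^2\{Z_{n,i}(h)+P_i(h;x)+o(1+\|C\|)\}. \tag{15}$$

*Upper bound.* Fix $x'\in\mathcal H_2\times\mathcal K$ and $\theta\in(0,1)$, and let $x=(C,B)=(1-\theta)x'$. By convexity and (4), $|e_{A^*+B}|\le t-\theta c\,\omega$. In particular every $\ell_i(x)$ is finite. Choose a bounded sequence $N=N_n'$ such that
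$$n^{-1/2}T_{n,i}(N_n')+\eta^2\ell_i(x)=n^{-1/2}\tau_n+\eta^2L(x)\qquad\text{for all }i. \tag{16}$$
This is possible because the $\lambda$-averages of the two sides agree.

Outside fixed small neighborhoods of the directions $u_i$, we have $|e_{n,A}|\le t-c$ for large $n$. Inside the neighborhood of $u_i$, we have $|e_{n,A}|=\epsilon_ie_{n,A}$, and (1) gives
$$\epsilon_ie_{n,A}(u_i+\eta h)\le t+n^{-1/2}T_{n,i}(N_n')+\eta^2\{Z_{n,i}(h)-c|h|^2+K|h|+o(1+|h|^2)\}.$$
By the convergence in $\mathbb E_i$, the braces are negative for $|h|>R$ when $R$ and $n$ are large. They are then less than $\ell_i(x)$. For $|h|\le R$ use (15). Together with (16), this gives
$$t_n\le t+n^{-1/2}\tau_n+\eta^2\{L(x)+o(1)\}.$$
Now $L(x)\le(1-\theta)L(x')+\theta L(0)$. Letting $\theta\downarrow0$ with $x'=\hat x$ yields
$$\limsup_n\eta^{-2}(t_n-t-n^{-1/2}\tau_n)\le L(\hat x). \tag{17}$$

*Lower bound.* Take any $A_n\in\mathcal A_n$, and write $A_n=A^*+n^{-1/2}N_n+\eta C_n+B_n$ and $x_n=(C_n,B_n)$. By (1), $A_n$ is bounded and $\|e_{A_n}\|_\infty\le t+O(n^{-1/2})$. Since $\sum\lambda_i\epsilon_ie_{A_n}(u_i)=t$, it follows that $e_{A_n}(u_i)=\epsilon_it+O(n^{-1/2})$ for every $i$. Hence $N_n$ is bounded.

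Maximize (15) over $|h|\le R$ and average with the weights $\lambda_i$. This gives
$$\eta^{-2}(t_n-t-n^{-1/2}\tau_n)\ge\sum_i\lambda_i\max_{|h|\le R}\{Z_{n,i}(h)+P_i(h;x_n)\}-o(1+\|C_n\|). \tag{18}$$
With $R=1$, (11) and (17) show that $x_n$ is bounded.

Let $x=(C,B)$ be a limit point of $x_n$. Then $B\in\mathcal K$, because $\|e_{A_n}\|_\infty\to t$. Passing to the limit in (18) and letting $R\to\infty$ gives $L(x)\le L(\hat x)$. Therefore $x_n\to\hat x$.

Next, (15) at $h=0$ and (17) give
$$T_{n,i}(N_n)\le\sqrt n(t_n-t)+o(1)\le\tau_n+o(1).$$
The $\lambda$-average of the left side is $\tau_n$. So every $T_{n,i}(N_n)$ tends to $\tau$, and so does $\sqrt n(t_n-t)$. Thus $N_n\to\hat N$. Since $V_n=\gamma(t_n)A_n$ for some $A_n\in\mathcal A_n$, part (i) follows.

*Proof of (ii).* Independence and the support come from Lemmas 3.1 and 3.3. The linear map $\xi\mapsto(u_i^T\Gamma u_i)_i$ is an invertible diagonal map plus a map of rank at most one. Its rank is therefore at least $m-1=\dim\mathcal H_1$. Since $\xi$ is nondegenerate, so is $\Gamma$.

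*Proof of (iii).* Return to the original sample. The Glivenko–Cantelli theorem for halfspaces gives $s_n\to s$ uniformly, almost surely. So all limit points of $V_n$ lie in $\mathcal V(F)$.

Conversely, let $U$ be an open set meeting $\mathcal V(F)=\gamma(t)(A^*+\mathcal K)$. The argument for (i) applied to every choice of $A_n$. Hence
$$\liminf_nP\{\mathcal V(F_n)\subset U\}\ge P\{\gamma(t)(A^*+\hat B)\in U\}>0.$$
So $\mathcal V(F_n)\subset U$ occurs infinitely often with positive probability. This event is invariant under finite permutations of the observations. By the Hewitt–Savage zero–one law [9] it has probability one. Letting $U$ run through a countable base proves (iii). □

**Corollary 3.1.** *Under the conditions of Theorem 3.2:*

*(1) if $m=p+1$, then $\sqrt n(V_n-V^*)$ is asymptotically normal;*

*(2) if $r=d$ and $m\le p$, then $V_n\to V^*$ almost surely, and $n^{1/3}(V_n-V^*)$ has a nondegenerate limiting distribution;*

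*(3) if $r<d$, then $V_n$ converges in distribution to a random matrix with support $\mathcal V(F)$, a convex set of dimension $(d-r)(d-r+1)/2$. It diverges almost surely and converges in probability to no constant.*

*Each case holds on an open subset of $\mathcal F$ whose closure contains every Fisher consistent density. Together the cases cover an open dense subset of $\mathcal F$.*

PROOF OF COROLLARY 3.1. In case (1), $\mathcal H_1=\mathcal H$. In case (2), $\mathcal H_3=\{0\}$ and $\mathcal H_2\ne\{0\}$. In case (3), $\mathcal H_3\ne\{0\}$. Apply Theorem 3.2. For the last statements apply Theorem 2.1 with the types $(d,p+1)$, $(d,2d)$ and $(2,4)$, noting that $2d\le p$ for $d\ge3$. □

## 4 Concluding Remarks

Neither Fisher consistency nor a uniqueness assumption is needed for a limit theorem in the plane. For the MAD in higher dimensions, neither is needed at a generic density in $\mathcal F$. There, however, the rate $\sqrt n$ holds only when $m=p+1$, and even consistency can fail.

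The densities of Section 2.4 are explicit instances of this failure for every $d\ge3$. They are smooth, centrally symmetric and arbitrarily close to normal. Averaging the sample maximizers, as suggested in [20], does not help. The set $\mathcal V(F_n)$ is convex, so the average is again a selection covered by Theorem 3.2.

For $d\ge3$ the results have limits. Theorem 3.2 concerns the MAD and regular densities only. For other densities that are not Fisher consistent we prove no rate. For Fisher consistent models, Theorem 3.1 retains the uniqueness assumption in its distributional statement.

## References

[1] Ader, O. B. (1938). An affine invariant of convex regions. *Duke Mathematical Journal*, **4**, 291–299.

[2] Bogachev, V. I. (1998). *Gaussian Measures.* American Mathematical Society, Providence.

[3] Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, **46**, 1932–1960.

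[5] Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probability Theory and Related Fields*, **81**, 79–109.

[6] Grundbacher, F. and Kobos, T. (2024). On certain extremal Banach–Mazur distances and Ader's characterization of distance ellipsoids. arXiv:2407.08829.

[8] Helgason, S. (1999). *The Radon Transform.* 2nd Ed. Birkhäuser, Boston.

[9] Hewitt, E. and Savage, L. J. (1955). Symmetric measures on Cartesian products. *Transactions of the American Mathematical Society*, **80**, 470–501.

[10] Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, **18**, 191–219.

[11] Kroó, A. and Pinkus, A. (2010). Strong uniqueness. arXiv:1001.3070.

[13] Maronna, R., Stahel, W. and Yohai, V. (1992). Bias-robust estimators of multivariate scatter based on projections. *Journal of Multivariate Analysis*, **42**, 141–161.

[14] Meitz, M. and Shapiro, A. (2025). Minimax asymptotics. arXiv:2504.11269.

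[15] Pollard, D. (1984). *Convergence of Stochastic Processes.* Springer, New York.

[16] Radchenko, P. (2008). Mixed-rates asymptotics. *Annals of Statistics*, **36**, 287–309.

[17] Tyler, D. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. *Annals of Statistics*, **22**, 1024–1044.

[18] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[19] Zhang, J. (2002). Some extensions of Tukey's depth function. *Journal of Multivariate Analysis*, **82**, 134–165.

[20] Zhou, W. and Dang, X. (2008). Projection based scatter depth functions and associated scatter estimators. Manuscript of June 26, 2008.

[21] Zuo, Y. (2005). Robust location and scatter estimators in multivariate analysis. In *The Frontiers in Statistics.* Imperial College Press, London.
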